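\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern,a4wide}
\usepackage{hyperref}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ab}{\bar\alpha}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks[3]

\begin{document}
\begin{frontmatter}
\title{A short proof of the stable central limit theorem for spot volatility under one-sided microstructure noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bibinger (2024) established a stable central limit theorem for a spot volatility estimator built from block-wise minima of order prices with one-sided noise. We give a short, elementary proof of this theorem. By inspecting the observations next to the time at which the driving Brownian motion is smallest, we couple each noisy minimum with a noise-free one. This reduces the estimation error to a sum over a single stationary, 1-dependent sequence. The distribution of the noisy minima, the generalized arcsine law and the differentiability of the bias function are not needed. We also derive the feasible limit theorem and the limit theorem with jumps, for the whole range of parameters.
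\end{abstract}

\begin{keyword}
coupling\sep limit order book\sep market microstructure\sep stable convergence\sep volatility estimation
\end{keyword}
\end{frontmatter}

\section{Introduction\label{sec:1}}
Ask quotes in a limit order book can be modelled as a latent semimartingale log-price plus non-negative noise. The lowest quotes then carry most of the information, and minima over short blocks take over the role which local averages have under centred noise. Bibinger, Jirak and Rei\ss{} \cite{BJR} introduced this model and estimated the integrated volatility from $n$ observations at the optimal rate $n^{-1/3}$, with blocks of length $h_n\propto n^{-2/3}$. For longer blocks, Bibinger \cite{B} proved a stable central limit theorem for the spot volatility. His estimator enters the jump test of \cite{BHR}.

The proof in \cite{B}, which is the only one we know of, works with the distribution of the local minima. Their survival function is approximated by an exponential functional of the integrated negative part of a Brownian motion. This functional is expanded by means of a first-passage decomposition and a generalized arcsine law. Moments and covariances are recovered from tail probabilities, the bias is controlled with a differentiability result from \cite{BJR}, and a limit theorem for triangular arrays is applied. The analysis of local minima in \cite{BJR} and \cite{BHR} also starts from survival functions.

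We replace this analysis by one observation: \emph{the time at which the Brownian motion is smallest on a block is independent of the noise}. Take $L$ observations next to that time. If $L\ll nh_n$, the Brownian motion moves by $o(h_n^{1/2})$ across them. If $L\gg h_n^{-1/2}$, one of them has an error of size $o(h_n^{1/2})$. Both can be arranged exactly when $h_nn^{2/3}\to\infty$, which is the hypothesis of the theorem. No rate is needed for this coupling, because the estimator is centred at its mean and its summands are 1-dependent once the volatility is frozen. Beyond basic stochastic calculus, the proof then uses only the reflection principle and the central limit theorem for a stationary 1-dependent sequence \cite{HR}.

Several ingredients are not new. The Lipschitz bound for minima and the joint law of the Brownian minimum and endpoint are used in \cite{B}, and time reversal at a block boundary in \cite{BJR}. Freezing the volatility is standard, see \cite[Chapter 13]{JP}. Stability follows from R\'enyi's mixing argument \cite{Renyi}, a version of which appears in \cite{B}.

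Price jumps are removed in \cite{B} by the truncation method of \cite{Mancini}. We treat this extension separately. It needs one more lemma, which controls a cross term between the Brownian motion and the small jumps. That lemma uses a known device for near-extrema of Gaussian processes, see \cite{CDD} and \cite{Ota}.

Sections \ref{sec:2} and \ref{sec:3} recall the model and the estimators of \cite{B}. Section \ref{sec:4} states the results and Section \ref{sec:5} proves them.

\section{Model and assumptions\label{sec:2}}
On a filtered probability space with $\sigma$-field $\mathcal F^X$ and filtration $(\mathcal F_t^X)$, let $W$ be a standard Brownian motion and $\mu$ a Poisson random measure with compensator $\nu(ds,dz)=ds\otimes\lambda(dz)$, where $\lambda$ is $\sigma$-finite. The efficient log-price is the It\^o semimartingale
\begin{align*}
X_t&=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+J_t\,,\\
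J_t&=\int_0^t\!\!\int_\R\delta\,\1_{\{|\delta|\le1\}}\,d(\mu-\nu)+\int_0^t\!\!\int_\R\delta\,\1_{\{|\delta|>1\}}\,d\mu\,,
\end{align*}
with a predictable function $\delta=\delta(s,z)$. The observations are
\[Y_i=X_{i/n}+\epsilon_i\,,\qquad i=0,\dots,n\,.\]

\begin{assumption}\label{A1}
The processes $a$ and $\sigma$ are locally bounded, $\inf_{t\in[0,1]}\sigma_t>0$ almost surely, and there are $C_\sigma,\alpha>0$ with
\begin{equation}\label{vola}
\E[(\sigma_t-\sigma_s)^2]\le C_\sigma|t-s|^{2\alpha}\,,\qquad s,t\in[0,1]\,.
\end{equation}
\end{assumption}

\begin{assumption}\label{A2}
There are $r\in[0,2]$ and a deterministic function $\gamma\ge0$ with $\int(\gamma^r\wedge1)\,d\lambda<\infty$, such that $\sup_{\omega,z}|\delta(t,z)|/\gamma(z)$ is locally bounded.
\end{assumption}

\begin{assumption}\label{A3}
The errors $\epsilon_i\ge0$ are i.i.d.\ and independent of $\mathcal F^X$. For some $\eta>0$, their distribution function satisfies $F(y)=\eta y(1+o(1))$ as $y\downarrow0$.
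\end{assumption}

We fix $\tau\in(0,1]$. By \eqref{vola}, the left limit $\sigma_{\tau-}$ equals $\sigma_\tau$ almost surely.

\section{The spot volatility estimators\label{sec:3}}
Let $h_n^{-1}$ and $K_n$ be integers. The local minima are
\[m_{k,n}=\min_{i\in\mathcal I_k}Y_i\,,\qquad\mathcal I_k=\{i:\ i/n\in[kh_n,(k+1)h_n)\}\,.\]
Throughout, $\sum_k$ runs from $(\lfloor\tau/h_n\rfloor-K_n)\vee1$ to $\lfloor\tau/h_n\rfloor-1$. Put $c=\pi/(2(\pi-2))$, and let $u_n=\beta h_n^\kappa$ with $\beta>0$ and $\kappa\in(0,1/2)$. The estimator of the squared volatility, its truncated version and the quarticity estimator are
\begin{align*}
\hat\sigma^2_{\tau-}&=\frac{c}{K_nh_n}\sum_k(m_{k,n}-m_{k-1,n})^2\,,\\
\hat\sigma^{2,(tr)}_{\tau-}&=\frac{c}{K_nh_n}\sum_k(m_{k,n}-m_{k-1,n})^2\,\1_{\{|m_{k,n}-m_{k-1,n}|\le u_n\}}\,,\\
\widehat{\sigma^4}_{\tau-}&=\frac{\pi}{4(3\pi-8)K_nh_n^2}\sum_k(m_{k,n}-m_{k-1,n})^4\,.
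\end{align*}
To define the centring, take standard Brownian motions $B,\tilde B$ and error sequences $(\epsilon_i),(\tilde\epsilon_i)$, all four independent. For $x\ge0$ and $N=\lfloor nh_n\rfloor$, set
\begin{equation}\label{psi}
\begin{gathered}
P_j=h_n^{-1/2}\min_{0\le i<j}(xB_{i/n}+\epsilon_i)\,,\qquad Q_j=h_n^{-1/2}\min_{1\le i\le j}(x\tilde B_{i/n}+\tilde\epsilon_i)\,,\\
\Psi_n(x^2)=c\,\E[(P_N-Q_N)^2]\,.
\end{gathered}
\end{equation}
We do not require $nh_n$ to be an integer.

\begin{remark}\label{rem}
Assumption \ref{A3} allows tails so heavy that \eqref{psi} is infinite for all $n$ and $x$, for example $1-F(y)=1/(1+\log(1+y))$. The limit theorems of \cite{B} tacitly exclude this case. In this case, and only in this case, we define $\Psi_n$ with the capped errors $\epsilon_i\wedge1$ and $\tilde\epsilon_i\wedge1$. The results below then hold without any condition on the tails.
\end{remark}

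\section{Asymptotic results\label{sec:4}}
Write
\[\ab=\frac{\alpha}{1+2\alpha}\in\Big(0,\frac12\Big)\,,\qquad\Sigma=\frac{7\pi^2/4-2\pi/3-12}{(\pi-2)^2}\,.\]
We suppose that
\begin{equation}\label{tuning}
h_n\to0\,,\qquad h_nn^{2/3}\to\infty\,,\qquad K_n\to\infty\,,\qquad K_nh_n^{2\ab}\to0\,.
\end{equation}
This covers all choices in \cite{B}, where $K_n\propto h_n^{\varepsilon-2\ab}$ with $0<\varepsilon<2\ab$. The following three statements are Theorem 1, Proposition 2 and Theorem 3 in the arXiv version of \cite{B}. Stable convergence refers to $\mathcal F^X$.

\begin{theorem}[Stable central limit theorem, continuous case]\label{T1}
Let $J=0$, and grant Assumptions \ref{A1} and \ref{A3} and \eqref{tuning}. Then $\hat\sigma^2_{\tau-}\to\sigma^2_{\tau-}$ in probability, and
\begin{equation}\label{clt}
K_n^{1/2}\big(\hat\sigma^2_{\tau-}-\Psi_n(\sigma^2_{\tau-})\big)\stackrel{st}{\longrightarrow}\mathcal N\big(0,\Sigma\,\sigma^4_{\tau-}\big)\,.
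\end{equation}
\end{theorem}

\begin{proposition}[Feasible version]\label{P2}
In the setting of Theorem \ref{T1}, $\widehat{\sigma^4}_{\tau-}\to\sigma^4_{\tau-}$ in probability, and
\[K_n^{1/2}\big(\Sigma\,\widehat{\sigma^4}_{\tau-}\big)^{-1/2}\big(\hat\sigma^2_{\tau-}-\Psi_n(\sigma^2_{\tau-})\big)\stackrel{d}{\longrightarrow}\mathcal N(0,1)\,.\]
\end{proposition}

\begin{theorem}[Stable central limit theorem with jumps]\label{T3}
Grant Assumptions \ref{A1}--\ref{A3} and \eqref{tuning}, and let
\[r<\frac{2+2\alpha}{1+2\alpha}\,,\qquad\frac{\ab}{2-r}<\kappa<\frac12\,.\]
Then both conclusions of Theorem \ref{T1} hold for $\hat\sigma^{2,(tr)}_{\tau-}$.
\end{theorem}

\section{Proofs\label{sec:5}}
We drop the index $n$ from $h_n$, $K_n$ and $u_n$, and take $n$ large. The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\|\cdot\|_p$ is the norm of $L^p(\P)$. The estimators use $K+1$ blocks, which lie in $[s_n,\tau]$ for $s_n=(\lfloor\tau/h\rfloor-K-1)h$. By \eqref{tuning},
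\begin{equation}\label{orders}
Nh^{1/2}\to\infty\,,\qquad h^{1/2}+(\tau-s_n)^\alpha\lesssim h^{\ab}=o(K^{-1/2})\,.
\end{equation}
Errors of order $h^{\ab}$ in the estimators are therefore negligible.

\emph{Bounded coefficients.} We may assume that $|a|\le\Lambda$ and $1/\Lambda\le\sigma\le\Lambda$ for a constant $\Lambda$. Indeed, clipping the coefficients at these levels preserves \eqref{vola}, and it changes nothing on an event whose probability tends to one as $\Lambda\to\infty$.

\emph{Tails of the noise.} We may also assume that, for some $\vartheta>0$,
\begin{equation}\label{tail}
1-F(y)\le(1+y)^{-\vartheta}\,,\qquad y\ge0\,.
\end{equation}
On any bounded range of $y$, this follows from Assumption \ref{A3}. If \eqref{psi} is finite for one pair $(n,x)$, then $P_N\in L^2$ by independence. Hence $\min_{i<N}\epsilon_i\in L^2$, and $(1-F(y))^N\lesssim y^{-2}$ for this fixed $N$, which gives \eqref{tail}. Otherwise we cap the errors at $1$, as in Remark \ref{rem}. Capping leaves the $K+1$ minima unchanged if $X$ oscillates by less than $1/2$ on $[s_n,\tau)$ and each block contains an error $\epsilon_i\le1/2$. This event has probability tending to one, since $X$ has left limits and $K(1-F(1/2))^N\to0$.

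\subsection{Local minima of a noisy Brownian motion}
For a process $V$, put
\[D_k(V)=h^{-1/2}\Big(\min_{i\in\mathcal I_k}(V_{i/n}+\epsilon_i)-\min_{i\in\mathcal I_{k-1}}(V_{i/n}+\epsilon_i)\Big)\,,\]
so that $\hat\sigma^2_{\tau-}=cK^{-1}\sum_kD_k(X)^2$. Write $\osc_If=\sup_If-\inf_If$. Adding a function $f$ shifts a minimum by an amount between $\inf f$ and $\sup f$. Hence
\begin{equation}\label{lip}
|D_k(V)-D_k(V')|\le h^{-1/2}\osc_{[(k-1)h,(k+1)h]}(V-V')\,.
\end{equation}
Let $w_k$ be the minimum of $W$ on $[kh,(k+1)h]$. The noise-free counterpart of $D_k(W)$ is
\[\zeta_k=h^{-1/2}(w_k-w_{k-1})\,.\]
All bounds and limits below are uniform in $k$ and in $x\in[0,\Lambda]$.

\begin{lem}\label{L4}
For every $p\in[1,\infty)$, we have $\|D_k(xW)-x\zeta_k\|_p\to0$. In particular, $\|D_k(xW)\|_p\lesssim1$.
\end{lem}

\begin{proof}
By \eqref{orders}, we can choose integers $L=L_n$ with $Lh^{1/2}\to\infty$ and $L/N\to0$. Let $S\subset\mathcal I_k$ index the $L$ observation times of the block which are closest to the time at which $w_k$ is attained. They lie within distance $L/n$ of that time. As the errors are non-negative,
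\[0\le h^{-1/2}\Big(\min_{i\in\mathcal I_k}(xW_{i/n}+\epsilon_i)-xw_k\Big)\le\Lambda\,\omega_k(L/N)+h^{-1/2}\min_{i\in S}\epsilon_i\,,\]
where $\omega_k$ is the modulus of continuity of the standard Brownian motion $h^{-1/2}(W_{(k+t)h}-W_{kh})$, $t\in[0,1]$. The first term on the right tends to zero in $L^p$ by dominated convergence. Since $S$ is independent of the errors, \eqref{tail} gives
\[\P\Big(L\min_{i\in S}\epsilon_i>y\Big)\le(1+y/L)^{-\vartheta L}\,.\]
This bound decreases in $L$, and it is integrable against $y^{p-1}dy$ once $\vartheta L>p$. Thus
\begin{equation}\label{minnoise}
h^{-1/2}\Big\|\min_{i\in S}\epsilon_i\Big\|_p\lesssim(Lh^{1/2})^{-1}\to0\,.
\end{equation}
Apply this to the blocks $k$ and $k-1$ and subtract.
\end{proof}

The next lemma identifies the centring. For $nh\in\N$, it only restates the definition \eqref{psi}.

\begin{lem}\label{L5}
We have $c\,\E[D_k(xW)^2]=\Psi_n(x^2)+O(h^{\ab})$.
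\end{lem}

\begin{proof}
Subtract from both minima the value of $xW$ at the first observation time of block $k$, and reverse time in block $k-1$. This shows that $D_k(xW)$ has the law of $P_j-Q_{j'}$, where $j=|\mathcal I_k|$ and $j'=|\mathcal I_{k-1}|$. If $nh\in\N$, then $j=j'=N$ and we are done.

In general $j,j'\in\{N,N+1\}$, so we bound the effect of one extra observation. By \eqref{minnoise}, the variables $P_j$ and $Q_j$ with $N/2\le j\le N+1$ are bounded in every $L^p$. Reversing time at the last observation shows that $P_j-P_{j+1}$ and $Q_j-Q_{j+1}$ both have the law of $(Q_j-h^{-1/2}\epsilon_0)_+$, which decreases in $j$. With $q=1/(2\ab)>1$, it follows that
\[\frac N2\,\E[(P_N-P_{N+1})^q]\le\sum_{j=\lceil N/2\rceil}^N\E[(P_j-P_{j+1})^q]\le\E[(P_{\lceil N/2\rceil}-P_{N+1})^q]\lesssim1\,.\]
Thus $\|P_N-P_{N+1}\|_q=\|Q_N-Q_{N+1}\|_q\lesssim N^{-2\ab}\lesssim h^{\ab}$. H\"older's inequality, applied to the difference of the two squares, gives the claim.
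\end{proof}

\subsection{Asymptotics in the continuous case}
\subsubsection{Proof of Theorem \ref{T1}}
\noindent\textbf{Step 1: The noise-free statistic.}
We show that
\begin{equation}\label{Un}
U_n:=K^{-1/2}\sum_k(c\,\zeta_k^2-1)\stackrel{st}{\longrightarrow}\Sigma^{1/2}U\,,
\end{equation}
where $U$ is standard normal and independent of $\mathcal F^X$. We have $\zeta_k=Z_{k-1}-A_k$ with the i.i.d.\ pairs
\[(A_k,Z_k)=h^{-1/2}\big(W_{kh}-w_k,\,W_{(k+1)h}-w_k\big)\,.\]
By the reflection principle, their density on $(0,\infty)^2$ is $b\,(y+z)e^{-(y+z)^2/2}$, where $b=\sqrt{2/\pi}$. Integrating first over the segments on which $y+z$ is constant gives a beta integral, and so
\[\E[A^iZ^j]=\frac{i!\,j!}{(i+j+1)!}\,\E\big[|U|^{i+j+2}\big]\,.\]
The first four moments of $A$ and of $Z$ are therefore $b,1,2b,3$. Moreover, $\E[AZ]=\E[A^2Z^2]=1/2$ and $\E[A^2Z]=\E[AZ^2]=2b/3$. Consequently,
\begin{gather*}
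\E[\zeta_k^2]=2-2b^2=1/c\,,\qquad\E[\zeta_k^4]=12-16b^2\,,\\
\cov(\zeta_k^2,\zeta_{k+1}^2)=\cov(A^2-2bA,\,Z^2-2bZ)=-\tfrac12+\tfrac{10}3b^2-4b^4\,,
\end{gather*}
where we conditioned on $(A_k,Z_k)$ in the second line. The sequence $(c\,\zeta_k^2-1)$ is centred, stationary and 1-dependent with finite third moments, and its law does not depend on $n$. By \cite{HR}, the normalized sums of such a sequence are asymptotically centred normal, with variance
\[c^2\big(\var(\zeta_k^2)+2\cov(\zeta_k^2,\zeta_{k+1}^2)\big)=c^2\big(7-\tfrac43b^2-12b^4\big)=\Sigma\,.\]

For stability, we need $\E[\Xi\,g(U_n)]\to\E[\Xi]\,\E[g(\Sigma^{1/2}U)]$ for bounded continuous $g$ and bounded $\mathcal F^X$-measurable $\Xi$. Conditioning on $W$, we may take $\Xi$ to be a function of $W$. Let $\mathcal H_\varepsilon$ be generated by the increments of $W$ within $[0,\tau-\varepsilon]$ and within $[\tau,\infty)$. For large $n$, $U_n$ is independent of $\mathcal H_\varepsilon$, so the claim holds for $\E[\Xi|\mathcal H_\varepsilon]$. By continuity of $W$, the $\mathcal H_\varepsilon$ generate $\sigma(W)$ as $\varepsilon\downarrow0$. Hence $\E[\Xi|\mathcal H_\varepsilon]\to\Xi$ in $L^1$, which proves \eqref{Un}.

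\medskip\noindent\textbf{Step 2: Constant volatility.}
The variables $R_k=c\,(D_k(xW)^2-x^2\zeta_k^2)$ are 1-dependent, as $R_k$ involves only the errors and the Brownian increments in blocks $k-1$ and $k$. Lemma \ref{L4} with $p=4$ gives $\|R_k\|_2\to0$, so that
\[\var\Big(K^{-1/2}\sum_kR_k\Big)\le3\max_k\|R_k\|_2^2\to0\,.\]
By Lemma \ref{L5}, $\E[R_k]=\Psi_n(x^2)-x^2+O(h^{\ab})$. Hence, uniformly in $x\in[0,\Lambda]$, we have $\Psi_n(x^2)\to x^2$ and
\begin{equation}\label{const}
K^{1/2}\Big(\frac cK\sum_kD_k(xW)^2-\Psi_n(x^2)\Big)-x^2U_n\to0\quad\text{in }L^2\,.
\end{equation}

\medskip\noindent\textbf{Step 3: Stochastic volatility.}
Put $\bar\sigma=\sigma_{s_n}$ and $\bar D_k=D_k(\bar\sigma W)$. The errors and the increments of $W$ after $s_n$ are jointly independent of $\bar\sigma$. We may therefore insert $x=\bar\sigma$ in Lemma \ref{L4} and in \eqref{const}. By \eqref{lip}, $\|D_k(xW)-D_k(yW)\|_2\lesssim|x-y|$, so Lemmas \ref{L4} and \ref{L5} yield
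\[|\Psi_n(x^2)-\Psi_n(y^2)|\lesssim|x-y|+h^{\ab}\,,\qquad x,y\in[0,\Lambda]\,.\]
Since $\|\bar\sigma-\sigma_{\tau-}\|_2\lesssim h^{\ab}$ by \eqref{vola} and \eqref{orders}, we obtain from \eqref{const} and \eqref{Un} that
\begin{equation}\label{core}
K^{1/2}\Big(\frac cK\sum_k\bar D_k^2-\Psi_n(\sigma_{\tau-}^2)\Big)=\sigma^2_{\tau-}U_n+o_\P(1)\stackrel{st}{\longrightarrow}\sigma_{\tau-}^2\Sigma^{1/2}U\,.
\end{equation}
After time $s_n$, the process $X-\bar\sigma W$ has differential $a_t\,dt+(\sigma_t-\bar\sigma)\,dW_t$. Thus \eqref{lip}, Doob's inequality and \eqref{vola} give
\begin{equation}\label{freeze}
\|D_k(X)-\bar D_k\|_2\lesssim h^{1/2}+(\tau-s_n)^\alpha\lesssim h^{\ab}\,.
\end{equation}
By the Cauchy--Schwarz inequality, $\|D_k(X)^2-\bar D_k^2\|_1\lesssim h^{\ab}$. So we may replace $\bar D_k$ by $D_k(X)$ in \eqref{core}, which proves \eqref{clt}. Consistency follows because $\Psi_n(\sigma^2_{\tau-})\to\sigma^2_{\tau-}$.\qed

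\subsubsection{Proof of Proposition \ref{P2}}
As $\sigma$ is bounded, $\E[(\sigma_t-\bar\sigma)^4]\to0$ uniformly in $t\in[s_n,\tau]$. By \eqref{lip}, the Burkholder--Davis--Gundy inequality and Lemma \ref{L4}, $\|D_k(X)-\bar\sigma\zeta_k\|_4\to0$. Hence
\[K^{-1}\sum_kD_k(X)^4=\bar\sigma^4K^{-1}\sum_k\zeta_k^4+o_\P(1)\,.\]
By 1-dependence, the last average converges in $L^2$ to $12-16b^2=4(3\pi-8)/\pi$. This proves consistency. The second claim follows because the convergence in \eqref{clt} is stable.\qed

\subsection{Asymptotics of the truncated estimator with jumps}
The small jumps have variance of order $u^{2-r}$ per unit of time. They also produce a cross term with $\bar D_k$, for which \cite{B} refers to the Cauchy--Schwarz inequality. A direct application of that inequality gives the order $u^{1-r/2}$, which does not cover the whole range in Theorem \ref{T3}. We instead linearize the minimum. The linear part is a martingale increment, and the following lemma bounds the remainder.

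\begin{lem}\label{L6}
Let $T\subset[0,1]$ be finite, and let $f_t=B_t+e_t$, $t\in T$, where $B$ is a standard Brownian motion and the vector $e$ is independent of $B$. Let $\theta$ be the first minimizer of $f$. Suppose that $f$ is measurable with respect to a $\sigma$-field $\mathcal G$, and that a c\`adl\`ag process $M$ satisfies
\[\E[(\osc_IM)^2\,|\,\mathcal G]\le\rho\,|I|\]
for some $\rho\in(0,1/2]$ and all closed intervals $I\subset[0,1]$. Then $G=f_\theta+M_\theta-\min_T(f+M)\ge0$ satisfies, with a universal constant,
\[\E[G^q]\lesssim\rho\log^2(1/\rho)\,,\qquad1\le q\le2\,.\]
\end{lem}

\begin{proof}
Since $G\le\osc_{[0,1]}M$ and $G^q\le G+G^2$, it suffices to treat $q=1$. Put $T_y=\{t\in T:f_t\le f_\theta+y\}$ and $d(y)=\max_{t\in T_y}|t-\theta|$. We first show that
\begin{equation}\label{radius}
\P(d(y)\ge z)\lesssim y/z\,,\qquad y,z>0\,.
\end{equation}
This bound is known. See \cite[Section 1.3]{Ota} for sharp versions and earlier sources, and \cite{CDD} for the device of adding an independent copy.

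To prove \eqref{radius}, condition on $e$. Let $B'$ be an independent Brownian motion and $\varepsilon=y/\sqrt z$. Define $G'$ like $G$, with $\varepsilon B'$ in place of $M$. Since $\E[B'_\theta]=0$,
\[\E[G']=\E\Big[\min_T(B+e)\Big]-\E\Big[\min_T\big(\sqrt{1+\varepsilon^2}\,B+e\big)\Big]\le\frac{\varepsilon^2}2\,\E\Big[\max_{[0,1]}|B|\Big]\le\frac{y^2}z\,.\]
If $d(y)\ge z$, take the first $t\in T_y$ with $|t-\theta|\ge z$. Then $G'\ge(\varepsilon(B'_\theta-B'_t)-y)_+$. Given $f$, the variable $\varepsilon(B'_\theta-B'_t)$ is centred normal with variance at least $y^2$. Hence $\E[G']\ge y\,\E[(U-1)_+]\,\P(d(y)\ge z)$, and \eqref{radius} follows. Since $d\le1$, integration gives $\E[d(y)]\lesssim y(1+\log(1/y))$ for $y\le1$.

Now let $H(y)=\max_{t\in T_y}(M_\theta-M_t)$. Let $t^*$ minimize $f+M$, and put $y^*=M_\theta-M_{t^*}=G+f_{t^*}-f_\theta$. Then $y^*\ge G$. For $y\ge y^*$, we have $t^*\in T_y$ and so $H(y)\ge y^*$. Distinguishing the cases $y^*\le\rho$ and $y^*>\rho$, we get
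\[G\le\rho+\int_\rho^\infty\frac{H(y)^2}{y^2}\,dy\,.\]
The set $T_y$ is $\mathcal G$-measurable and has diameter at most $2d(y)$. Therefore $\E[H(y)^2]\le2\rho\,\E[d(y)]$, and taking expectations completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{T3}}
Multiplying $\gamma$ by a constant, we may assume that $|\delta|\le\gamma$. Put $\rho=u^{2-r}$. As $\kappa(2-r)>\ab$, we can fix $q\in(1,2]$ such that
\begin{equation}\label{rho}
\rho\lesssim\big(\rho\log^2(1/\rho)\big)^{1/q}\lesssim h^{\ab}\,.
\end{equation}
Let $v=uh^{-1/2}$ and $\phi(y)=y^2\1_{\{|y|\le v\}}$, so that $\hat\sigma^{2,(tr)}_{\tau-}=cK^{-1}\sum_k\phi(D_k(X))$. Relation \eqref{core} does not involve $J$. It thus suffices to show that
\begin{equation}\label{goal}
K^{-1/2}\sum_k\big(\phi(D_k(X))-\bar D_k^2\big)=o_\P(1)\,.
\end{equation}

\noindent\textbf{Step 1: Reduction to the cross term.}
Define
\[X'_t=X_t-\int_0^t\!\!\int_{\{\gamma>u\}}\delta\,d\mu\,,\qquad M_t=\int_0^t\!\!\int_{\{\gamma\le u\}}\delta\,d(\mu-\nu)\,,\qquad\Delta_k=D_k(\bar\sigma W+M)-\bar D_k\,.\]
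For $u\le1$, we have $dX'_t=a'_t\,dt+\sigma_t\,dW_t+dM_t$ with $a'=a-\int_{\{\gamma>u\}}\delta\1_{\{|\delta|\le1\}}\,d\lambda$. Assumption \ref{A2} yields
\[\lambda(\gamma>u)\lesssim u^{-r}\,,\qquad|a'|\lesssim1+u^{1-r}\,,\qquad d\langle M\rangle_t\lesssim\rho\,dt\,.\]
We have $D_k(X)=D_k(X')$ unless $\mu$ has an atom with $\gamma>u$ in one of the two blocks. Hence
\[\|\phi(D_k(X))-\phi(D_k(X'))\|_1\lesssim v^2hu^{-r}=\rho\,.\]
Since $h^{1/2}u^{1-r}\lesssim\rho$, the argument for \eqref{freeze} gives
\[\|D_k(X')-\bar D_k-\Delta_k\|_2\lesssim h^{\ab}\,,\qquad\|\Delta_k\|_2^2\lesssim\rho\,.\]
For all real $y$ and $z$, distinguishing $|y|\le|z|$ from $|y|>|z|$ shows that
\[|\phi(y+z)-y^2-2yz|\le5z^2+4y^2\1_{\{|y|>v/2\}}\,.\]
Take $y=\bar D_k$ and $z=D_k(X')-\bar D_k$. The last term has expectation $O(h^{\ab})$, because $\bar D_k$ is bounded in every $L^p$ and $v=\beta h^{\kappa-1/2}$. Altogether,
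\begin{equation}\label{cross}
\big\|\phi(D_k(X))-\bar D_k^2-2\bar D_k\Delta_k\big\|_1\lesssim h^{\ab}\,.
\end{equation}

\noindent\textbf{Step 2: The cross term.}
A Brownian motion and a Poisson random measure with respect to the same filtration are independent \cite[Chapter II, Theorem 6.3]{IW}. Apply this after time $t$, conditionally on an event in $\mathcal F^X_t$. It shows that the restriction of $\mu$ to times after $t$ is independent of $\mathcal G_t=\mathcal F_t^X\vee\sigma(W,(\epsilon_i))$. So $M$ remains a martingale for $(\mathcal G_t)$, with $d\langle M\rangle_t\lesssim\rho\,dt$.

Let $\theta_k$ be the first time $i/n$, $i\in\mathcal I_k$, at which $\bar\sigma W_{i/n}+\epsilon_i$ is minimal. All $\theta_k$ and $\bar D_k$ are measurable with respect to $\mathcal G=\mathcal G_{s_n}$. We decompose
\begin{align*}
\Delta_k&=h^{-1/2}(M_{\theta_k}-M_{\theta_{k-1}})-G_k+G_{k-1}\,,\\
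G_k&=h^{-1/2}\Big(\min_{i\in\mathcal I_k}(\bar\sigma W_{i/n}+\epsilon_i)+M_{\theta_k}-\min_{i\in\mathcal I_k}(\bar\sigma W_{i/n}+\epsilon_i+M_{i/n})\Big)\,.
\end{align*}
Given $\mathcal G$, the increments of $M$ over the disjoint intervals $(\theta_{k-1},\theta_k]$ are orthogonal, with second moments $O(\rho h)$. Therefore
\[\Big\|K^{-1/2}\sum_k\bar D_k\,h^{-1/2}(M_{\theta_k}-M_{\theta_{k-1}})\Big\|_2^2\lesssim\rho\to0\,.\]
To bound $G_k$, subtract $\bar\sigma W_{kh}$ from both minima, rescale block $k$ to unit length and divide all values by $\bar\sigma h^{1/2}$. By Doob's inequality given $\mathcal G$, Lemma \ref{L6} applies with a constant multiple of $\rho$. With \eqref{rho}, it gives $\|G_k\|_q\lesssim h^{\ab}$. H\"older's inequality then yields $\|\bar D_k(G_k-G_{k-1})\|_1\lesssim h^{\ab}$. Hence $K^{-1/2}\sum_k\bar D_k\Delta_k\to0$ in $L^1$. Together with \eqref{cross}, this proves \eqref{goal}.\qed

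\end{document}
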